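\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\relu}{ReLU}

\title{Minimum Norm in Deep Networks: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep classifiers trained without regularization behave as if the norm of
their weights were penalized. Poggio et al.\ explained this by a theorem
on exponential losses: near a zero of the loss, gradient flow is
topologically equivalent to its linearization and selects a minimum norm
matrix at each layer. Rigorous proofs that the weights converge to such a
solution came later, and rest on unbounded nonsmooth
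Kurdyka--{\L}ojasiewicz inequalities in o-minimal structures. Here we give
a short proof of both parts of the theorem. After one change of variables,
the weights move straight towards the shortest vector of a half-space that
contains them. The minimum norm property follows by elementary
calculation, and convergence follows from the classical {\L}ojasiewicz
inequality for a single polynomial, even for ReLU networks. The original
statement is informal. We make it precise and show by examples that its
stronger readings are false.
\end{abstract}

\section{Introduction}

An overparametrized network can fit its training set in many ways, and a
theory of generalization has to say which of them training selects. For
linear classifiers with an exponential loss the answer is the separator of
minimum norm \cite{soudry}. The main theorem of Poggio, Liao, Miranda,
Banburski, Boix and Hidary \cite{poggio} carries this answer over to deep
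networks. It makes two assertions about separable data, in the vicinity of
an asymptotic equilibrium: 1) the gradient flow is {\it topologically
equivalent} to the linearized flow, and 2) each weight matrix, once
normalized, tends to the {\it minimum norm} solution of the linearization
at that equilibrium.

This paper proves both assertions, together with the existence of the
asymptotic equilibrium, in four short lemmas. We use no result of
\cite{soudry}, of \cite{poggio} or of the later work on implicit bias.

\section{The minimum norm puzzle}

Three things make the problem hard: the equilibrium lies at infinity, the
loss is transcendental, and ReLU networks are not differentiable. The
argument sketched in \cite{poggio} adds weight decay, applies the
Hartman--Grobman theorem and lets the decay vanish. It cannot be completed
as it stands, because weight decay need not make the equilibrium
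hyperbolic (Appendix~\ref{app:false}) and a homeomorphism need not respect
norms.

The simplest rigorous route we know to the second assertion combines two
papers. Lyu and Li \cite{lyuli} prove that every limit direction satisfies
the Karush--Kuhn--Tucker (KKT) conditions of the minimum norm problem (see
also \cite{nacson}). They show that a smoothed margin increases, construct
approximate KKT points, and pass to the limit with a constraint
qualification. Ji and Telgarsky \cite{jitel} prove that the direction
converges. They work in an o-minimal structure containing the exponential,
establish two Kurdyka--{\L}ojasiewicz inequalities for nonsmooth functions
on unbounded domains, and choose between them according to the ratio of
the spherical and radial gradients. The consequences for individual layers
were drawn by Vardi, Shamir and Srebro \cite{vss}.

Later work has widened the scope of these results. It treats other
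algorithms, either describing limit points or assuming convergence
\cite{tsilivis,schechtman,gronich}, and nearly homogeneous networks
\cite{cai}. Recently Do, Jentzen and Kuckuck \cite{do} proved convergence
in direction for every definable $C^1$ potential. Their much longer
argument does not cover the ReLU or identify the limit.

The proof below needs no o-minimality, no stratification, no inequality at
infinity, no constraint qualification and no division into cases. Besides
textbook facts on Lipschitz functions and differential equations, it uses
only the {\L}ojasiewicz inequality for a polynomial on a compact set. Even
that is needed only to show that an asymptotic equilibrium exists.

\section{Deep networks: notation}\label{sec:def}

A network with $K$ layers and weights $W=(W_1,\dots,W_K)$ is a scalar
function
\[
f(W;x)=\sigma_K\bigl(W_K\,\sigma_{K-1}(\cdots\sigma_1(W_1x))\bigr),
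\]
where each $\sigma_k$ is the ReLU, the identity or a nonconstant monomial.
General polynomial activations are treated in Appendix~\ref{app:ext}. All
norms and inner products are Frobenius. The training data are $(x_n,y_n)$,
$n=1,\dots,N$, with $y_n=\pm1$, and the {\it margins} are
$q_n(W)=y_nf(W;x_n)$. We use two properties of the margins.

\begin{itemize}
\item They are locally Lipschitz and positively homogeneous of some degree
$d_k\ge1$ in $W_k$. We put $D=\sum_kd_k$. For ReLU and linear networks
$d_k=1$.
\item There are finitely many polynomials $P_j$, homogeneous of the same
degrees, such that at every $W$ each $q_n(W)$ equals some $P_j(W)$. They
are obtained by freezing each ReLU in its on or off state.
\end{itemize}

Let $\partial q_n(W)$ be the Clarke gradient, that is, the convex hull of
the limits of $\nabla q_n$ along sequences tending to $W$. The sequences
may be required to avoid any given null set, and $\partial q_n$ is locally
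bounded with closed graph \cite[Chapter~2]{clarke}. Homogeneity gives
$\partial q_n(\rho W)=\rho^{D-1}\partial q_n(W)$ for $\rho>0$. Two locally
Lipschitz functions have the same derivative almost everywhere on the set
where they agree, so
\begin{equation}\label{eq:pieces}
\partial q_n(W)\subset\conv\{\nabla P_j(W):\ P_j(W)=q_n(W)\}.
\end{equation}
Let $g_n\in\partial q_n(W)$, and let $g_{n,k}$ be its block in layer $k$.
Euler's identity for the $P_j$ yields
\begin{equation}\label{eq:euler}
\ip{g_{n,k}}{W_k}=d_k\,q_n(W),\qquad \ip{g_n}{W}=D\,q_n(W).
\end{equation}
Along an absolutely continuous curve, $q_n(W(t))$ and $P_j(W(t))$ likewise
have the same derivative at almost every time at which they agree. Hence
\eqref{eq:pieces} also gives the chain rule: for almost every $t$,
$\frac{d}{dt}q_n(W)=\ip{g_n}{\dot W}$ for all $g_n\in\partial q_n(W)$.

\section{Linearized networks and gradient systems}\label{sec:flows}

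The exponential loss is $L(W)=\sum_ne^{-q_n(W)}$. The logistic loss, the
cross-entropy and general exponential tails are treated in
Appendix~\ref{app:ext}. A {\it trajectory} of gradient flow is a locally
absolutely continuous curve $W(t)$, $t\ge0$, such that almost everywhere
\begin{equation}\label{eq:flow}
\dot W\in\sum_ne^{-q_n(W)}\,\partial q_n(W).
\end{equation}
This includes every solution of $\dot W\in-\partial L(W)$, and reads
$\dot W=-\nabla L(W)$ where the margins are smooth. The chain rule gives
$\dot L=-\|\dot W\|^2$.

By homogeneity, the region $\{L<1\}$ is nonempty exactly when the network
can separate the data. Every trajectory whose loss tends to zero enters
it. An {\it asymptotic equilibrium} is a direction $u=W^*/\|W^*\|$ in
which such a trajectory escapes to infinity. Its neighborhoods are the
truncated cones
\[
\mathcal C=\{\tau u+\xi:\ \xi\perp u,\ \tau>R,\ \|\xi\|<\delta\tau\},
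\qquad R,\delta>0.
\]

A {\it linearization} at $W^*$ is a choice of vectors
$G_n\in\partial q_n(W^*)$. At a smooth point the only choice is
$G_n=\nabla q_n(W^*)$. As in \cite{poggio}, these vectors serve as the
data of a linear network. Its loss is
$\hat L(Z)=\sum_ne^{-\ip{G_n}{Z}}$, and the {\it linearized flow} is
\begin{equation}\label{eq:linflow}
\dot Z=\sum_ne^{-\ip{G_n}{Z}}\,G_n .
\end{equation}
The minimum norm problem of layer $k$ for this linearization is
\begin{equation}\label{eq:svm}
\text{minimize }\|Z_k\|\quad\text{subject to}\quad
\ip{G_{n,k}}{Z_k}\ge d_k\ \text{ for all }n.
\end{equation}
The constant $d_k$ only fixes the scale; by \eqref{eq:euler} it
corresponds to unit margin. Finally, \eqref{eq:flow} is {\it topologically
equivalent} on $\mathcal C$ to \eqref{eq:linflow} if a homeomorphism from
$\mathcal C$ onto an open set carries the oriented orbits of the first
system onto those of the second.

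\section{Dynamics of nonlinear deep networks}

Fix a trajectory with $L(W(0))<1$. The proof has two stages.

\begin{enumerate}[(a)]
\item We rescale the weights and the time by means of the loss. The
rescaled weights descend the Lagrangian of the minimum norm problem. This
Lagrangian can be written as a polynomial, and so they converge.
\item We linearize at the limit. The rescaled equation gives the minimum
norm property, and an explicit formula gives the topological equivalence.
\end{enumerate}

The letter $C$ denotes positive constants that do not depend on time.

\subsection{Normalization}

Define
\begin{equation}\label{eq:change}
\rho=\Bigl(\log\frac1L\Bigr)^{1/D},\qquad U=\frac W\rho,\qquad s=\log\rho,
\end{equation}
and write a prime for $d/ds$. Since $e^{-q_n(W)}\le L=e^{-\rho^D}$, we
have $q_n(U)\ge1$ for all $n$ at all times. The quantity $\|U\|^{-D}$ is
the smoothed margin of \cite{lyuli}, and \eqref{eq:descent} below is a
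form of their monotonicity lemma.

\begin{lemma}\label{lem:norm}
The variable $s$ increases to infinity and can be used as time. For almost
every $s$ there are $g_n\in\partial q_n(U)$ and $\lambda_n\in[0,C]$ such
that
\begin{gather}
U'=-U+\sum_n\lambda_ng_n,\label{eq:U}\\
\bigl(\tfrac12\|U\|^2\bigr)'\le-\|U'\|^2,\label{eq:descent}\\
\lambda_n\,|q_n(U)-1|\le Ce^{-s}.\label{eq:slack}
\end{gather}
\end{lemma}

\begin{proof}
The numbers $p_n=e^{-q_n(W)}/L=e^{-\rho^D(q_n(U)-1)}$ sum to one. Equation
\eqref{eq:flow} reads $\dot W=L\rho^{D-1}g$, where $g=\sum_np_ng_n$ and
$g_n\in\partial q_n(U)$. By \eqref{eq:euler},
\[
\ip gU\ge D,\qquad\text{and so}\qquad\|g\|\ge D/\|U\|.
\]
Differentiating $e^{Ds}=\log(1/L)$ and using $\dot L=-\|\dot W\|^2$ gives
$\dot s=L\rho^{D-2}\|g\|^2/D$. On a bounded interval of $t$ this lies
between two positive constants, so $s$ is a valid time variable. From
$W=e^sU$ we get
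\begin{equation}\label{eq:key}
U+U'=\frac{\dot W}{\rho\,\dot s}=\frac{Dg}{\|g\|^2}.
\end{equation}
This is \eqref{eq:U} with $\lambda_n=Dp_n/\|g\|^2$. Taking the inner
product with $U'$ gives
\begin{equation}\label{eq:angle}
\ip U{U'}+\|U'\|^2=\frac D{\|g\|^2}\bigl(D-\ip gU\bigr)\le0,
\end{equation}
which is \eqref{eq:descent}. Thus $U$ is bounded and $\|g\|\ge1/C$. If $s$
were bounded, the formula for $\dot s$ would give $\dot s\ge1/C$ on
$[0,\infty)$, a contradiction. Finally $\lambda_n\le Cp_n$, and
$p_n(q_n(U)-1)\le\rho^{-D}\le Ce^{-s}$ because $xe^{-x}\le1$.
\end{proof}

The right side of \eqref{eq:key} is the shortest vector of the half-space
$\{Z:\ip gZ\ge D\}$. Thus {\it $U$ always moves straight towards the
minimum norm solution of a linear constraint that it already satisfies}.

\subsection{Convergence}

The {\L}ojasiewicz inequality \cite{loj} states that if $\Phi$ is real
analytic near a point $a$, then
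$|\Phi-\Phi(a)|^\theta\le C\|\nabla\Phi\|$ near $a$ for some
$\theta\in[\frac12,1)$. Let $\Phi$ be a polynomial, $B$ a compact set and
$E$ a number. Covering $B\cap\{\Phi=E\}$ by finitely many such
neighborhoods and taking the largest exponent, we find $\eta>0$ with
\begin{equation}\label{eq:loj}
|\Phi-E|^\theta\le C\|\nabla\Phi\|\qquad\text{on }B\cap\{|\Phi-E|<\eta\}.
\end{equation}
We apply this with the multipliers as extra variables, a device used for
error bounds in \cite{lmnp}. The last step of the proof is
{\L}ojasiewicz's length estimate, with a decaying term added to the energy
as is usual for asymptotically autonomous systems \cite{huang}.

\begin{lemma}\label{lem:conv}
The curve $U$ has finite length, and therefore converges to a point $W^*$.
\end{lemma}

\begin{proof}
Consider the polynomial
\[
\Phi(U,z)=\tfrac12\|U\|^2-\sum_{n,j}z_{nj}^2\,\bigl(P_j(U)-1\bigr).
\]
For almost every $s$, use \eqref{eq:pieces} to write $g_n$ as a convex
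combination $\sum_jc_{nj}\nabla P_j(U)$, where $c_{nj}=0$ unless
$P_j(U)=q_n(U)$. Put $z_{nj}=\sqrt{\lambda_nc_{nj}}$. We use $z$ only
pointwise, so its dependence on $s$ does not matter. The points $(U,z)$
stay in a compact set, and \eqref{eq:U} and \eqref{eq:slack} give
\[
\nabla_U\Phi=-U',\qquad
\|\nabla_z\Phi\|^2=4\sum_n\lambda_n(q_n(U)-1)^2\le Ce^{-s},\qquad
\bigl|\Phi-\tfrac12\|U\|^2\bigr|\le Ce^{-s}.
\]
Let $E$ be the limit of the nonincreasing function $\frac12\|U\|^2$, and
set
\[
\Delta=\tfrac12\|U\|^2-E+e^{-s}>0,\qquad
v=\bigl(\|U'\|^2+e^{-s}\bigr)^{1/2}.
\]
Then $\Phi\to E$ and $\|\nabla\Phi\|\le Cv$. For large $s$, \eqref{eq:loj}
and $\theta\ge\frac12$ give
\[
\Delta^\theta\le|\Phi-E|^\theta+Ce^{-\theta s}\le Cv .
\]
Also $-\Delta'\ge v^2$ by \eqref{eq:descent}. Hence
\[
\|U'\|\le v\le-C\Delta^{-\theta}\Delta'
=-\frac{C}{1-\theta}\bigl(\Delta^{1-\theta}\bigr)' ,
\]
and the right side has finite integral because $\Delta>0$.
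\end{proof}

\subsection{Linearization at the limit}

\begin{lemma}\label{lem:min}
There is a linearization at $W^*$ such that, for every $k$, $W_k^*$ is the
unique solution of \eqref{eq:svm}. Every solution of the corresponding
flow \eqref{eq:linflow} converges in direction to $W^*$.
\end{lemma}

\begin{proof}
By \eqref{eq:descent}, $\int\|U'\|^2ds<\infty$. So there are times tending
to infinity at which \eqref{eq:U} and \eqref{eq:slack} hold and $U'\to0$.
Along a subsequence, $\lambda_n\to\mu_n\ge0$ and
$g_n\to G_n\in\partial q_n(W^*)$. In the limit we obtain the KKT
conditions
\begin{equation}\label{eq:kkt}
W^*=\sum_n\mu_nG_n,\qquad q_n(W^*)\ge1,\qquad\mu_n\bigl(q_n(W^*)-1\bigr)=0.
\end{equation}
By \eqref{eq:euler}, $W^*_k$ satisfies the constraints of \eqref{eq:svm},
with equality when $\mu_n>0$. If $Z_k$ also satisfies them, then
\[
\ip{W_k^*}{Z_k-W_k^*}=\sum_n\mu_n\bigl(\ip{G_{n,k}}{Z_k}-d_k\bigr)\ge0,
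\]
so $\|Z_k\|^2\ge\|W_k^*\|^2+\|Z_k-W_k^*\|^2$. This proves the first claim.

The same calculation on all layers together shows that $W^*/D$ is the
shortest $Z$ with $\ip{G_n}Z\ge1$ for all $n$. Along \eqref{eq:linflow} we
have $\ip{\dot Z}{W^*}\ge D\hat L$. Hence
$\frac d{dt}\hat L=-\|\dot Z\|^2\le-\hat L^2/C$, and eventually
$\hat L<1$. Lemmas~\ref{lem:norm} and~\ref{lem:conv} and the first claim
now apply to the one-layer network with margins $\ip{G_n}Z$. They show
that $Z(t)$ converges in direction to $W^*/D$.
\end{proof}

\subsection{Validity of the linearized flow}

Near the asymptotic equilibrium both flows advance in the direction
$u=W^*/\|W^*\|$. We match them by the classical flow-box construction. As
in \cite{poggio}, this step requires smoothness.

\begin{lemma}\label{lem:top}
If the margins are $C^2$ near $W^*$, then \eqref{eq:flow} is topologically
equivalent to \eqref{eq:linflow} on a cone $\mathcal C$ around $u$.
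\end{lemma}

\begin{proof}
By \eqref{eq:euler}, $\ip u{\nabla q_n(W^*)}>0$. By continuity and
homogeneity there are a cone $\mathcal C$ and $c>0$ such that, on
$\overline{\mathcal C}$, each field $F=\nabla q_n$ is $C^1$ and satisfies
\[
\ip uF\ge c\|F\|>0 .
\]
This inequality is preserved by positive combinations. It therefore holds
for $-\nabla L$ on $\overline{\mathcal C}$ and for $-\nabla\hat L$
everywhere. Extend the first field to the whole space by composing it with
the nearest point projection onto the convex set $\overline{\mathcal C}$.
Then divide each field by its component along $u$, which does not change
its oriented orbits.

The resulting fields are bounded and locally Lipschitz, so they have
complete continuous flows $\phi_a$ and $\hat\phi_a$. Both flows add $a$ to
the coordinate $\tau(W)=\ip uW$. The map
\[
h(W)=\hat\phi_{\tau(W)}\bigl(\phi_{-\tau(W)}(W)\bigr)
\]
is continuous, preserves $\tau$, and satisfies
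$h\circ\phi_a=\hat\phi_a\circ h$. Exchanging $\phi$ and $\hat\phi$ gives
its continuous inverse. The restriction of $h$ to $\mathcal C$ is the
required equivalence.
\end{proof}

\subsection{Main theorem}

The four lemmas give the theorem of \cite{poggio} in the following precise
form.

\begin{theorem}\label{thm:main}
Consider a network as in Section~\ref{sec:def}, with separable data and
the exponential loss. Along every trajectory that enters $\{L<1\}$ the
loss tends to zero, and there is a point $W^*$ with $\min_nq_n(W^*)=1$
such that
\[
\frac{W(t)}{\|W(t)\|}\to\frac{W^*}{\|W^*\|},\qquad
\frac{W_k(t)}{\|W_k(t)\|}\to\frac{W_k^*}{\|W_k^*\|}\quad(k=1,\dots,K).
\]
There is a linearization at $W^*$ with the following properties.
\begin{enumerate}
\item If the margins are $C^2$ near $W^*$, the gradient flow on a
neighborhood of this asymptotic equilibrium is topologically equivalent to
the linearized flow.
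\item At each layer, $W_k^*$ is the unique minimum Frobenius norm solution
of the linearized constraints \eqref{eq:svm}. The linearized flow
converges in direction to $W^*$ from every initial condition.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $L=e^{-\rho^D}\to0$ by Lemma~\ref{lem:norm} and $W/\rho\to W^*$ by
Lemma~\ref{lem:conv}. No $W_k^*$ vanishes, since $q_n(W^*)\ge1$. In
particular some $\mu_n$ in \eqref{eq:kkt} is positive, so
$\min_nq_n(W^*)=1$. Parts 1 and 2 are Lemmas~\ref{lem:top}
and~\ref{lem:min}.
\end{proof}

\noindent{\bf Remarks}
\begin{itemize}
\item Part 2 needs no smoothness. The hypothesis of part 1 always holds
for linear and monomial activations. It holds for ReLU networks when no
unit has zero input at $W^*$ on a training point.
\item For such ReLU networks, and for linear ones, $q_n$ as a function of
layer $k$ alone equals $\ip{G_{n,k}}{Z_k}$ near $W_k^*$. Hence $W_k^*$ is
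also a strict local minimizer of the norm under the {\it exact}
constraints $q_n\ge1$, the other layers being fixed. This recovers a
result of \cite{vss}.
\item If convergence in direction is taken as given, as the wording of
\cite{poggio} allows, Lemma~\ref{lem:conv} can be omitted. Indeed $\|U\|$
is monotone, so $U$ then converges. The proof of parts 1 and 2 becomes
entirely elementary.
\end{itemize}

\section{Discussion}

Convergence to a KKT point is due to \cite{lyuli,jitel}; what is new here
is the proof. The change of variables \eqref{eq:change} brings the
equilibrium to a finite point. The exponential survives only in the
multipliers, about which we need just boundedness and \eqref{eq:slack}.
The kinks of the ReLU merely divide each multiplier among several
polynomials. Once the multipliers are free variables, none of the three
original difficulties remains. The theorems of \cite{lyuli,jitel} do apply
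also to homogeneous models that are not piecewise polynomial. We do not
treat those, and they do not occur in the theorem of \cite{poggio}.

The two parts of the theorem turn out to be independent. Part 1 holds for
the soft reason that neither flow has a rest point in the cone, and it
says nothing about norms. The implicit regularization comes from
\eqref{eq:key}.

Since \cite{poggio} states its theorem informally, we had to fix the
meaning of its terms in Section~\ref{sec:flows}. One could ask for more:
part 1 without smoothness, part 1 for the Hessian flow at an equilibrium
created by weight decay, or part 2 for the exact constraints in every
network. Appendix~\ref{app:false} shows that each of these is false.

\appendix
\bigskip
\begin{center}{\bf APPENDICES}\end{center}

\section{Analysis: other losses and activations}\label{app:ext}

\subsection{Logistic and cross-entropy losses}

For a network with one output per class, put
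$q_{nc}=f_{y_n}(W;x_n)-f_c(W;x_n)$ for $c\ne y_n$. The cross-entropy is
$L=\sum_n\log(1+\sum_ce^{-q_{nc}})$, and the logistic loss is the case of
one margin for each $n$. Expanding a product gives
\[
e^L-1=\sum_Se^{-q_S},\qquad q_S=\sum_{(n,c)\in S}q_{nc},
\]
where $S$ runs over the nonempty sets of pairs $(n,c)$ with distinct $n$.
This is an exponential loss, and its margins $q_S$ have the two properties
of Section~\ref{sec:def}. A solution of $\dot W\in-\partial L$ with
$L(W(0))<\log2$ is a trajectory for this loss with initial value below
$1$, after a change of speed by the factor $e^L\in[1,2]$. In the limit
$q_S(W^*)\ge|S|$, so only singletons carry multipliers, and \eqref{eq:kkt}
holds for the original margins $q_{nc}$. The rest of Lemma~\ref{lem:min}
uses only \eqref{eq:kkt}. Lemma~\ref{lem:top} applies because $-\nabla L$
is a positive combination of the $\nabla q_{nc}$. Thus
Theorem~\ref{thm:main} holds with $\{L<\log2\}$ in place of $\{L<1\}$.

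\subsection{Exponential tails and polynomial activations}

A network with arbitrary nonconstant polynomial activations has margins
$q_n+r_n$. Here $q_n$ comes from the network that keeps only the leading
monomial of each activation, and $r_n$ is a polynomial of degree less than
$D$. Such lower order terms, in the network or in the loss, add errors of
a size that the proof already tolerates. For earlier results on
inhomogeneous networks see \cite{cai}.

\begin{proposition}
Let $q_n$ be as in Section~\ref{sec:def} and let $r_n$ be polynomials of
degree less than $D$. Let $\ell$ have a negative, locally Lipschitz
derivative, with $\ell(x)\to0$ and $-\ell'(x)=e^{-x}(1+O(1/x))$ as
$x\to\infty$. Put $L=\sum_n\ell(q_n+r_n)$ and define $\rho,U,s$ by
\eqref{eq:change}. For every $M>0$ there is $\rho_0$ such that the
conclusions of Theorem~\ref{thm:main}, with the linearization formed from
the $q_n$, hold for every gradient trajectory of $L$ that starts with
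$\rho\ge\rho_0$ and $\|U\|\le M$.
\end{proposition}

For a suitable $M$, this condition on the starting point holds throughout
a cone $\mathcal C$ around any direction in which all $q_n$ are positive.

\begin{proof}
As before $\dot L=-\|\dot W\|^2$, so $\rho\ge\rho_0$ at all times. We work
as long as $\|U\|\le M+1$, with $\rho_0$ large and with constants
independent of $\rho_0$. Integration gives $\ell(x)=e^{-x}(1+O(1/x))$. Put
\[
\beta_n=(q_n+r_n)(W)-\rho^D,\qquad p_n=-\ell'\bigl((q_n+r_n)(W)\bigr)/L .
\]
From $\ell(q_n+r_n)\le L=e^{-\rho^D}$ we get $\beta_n\ge-1$, and then
\[
p_n\le2e^{-\beta_n},\qquad\sum_np_n=1+O(1/\rho),\qquad
q_n(U)=1+\beta_n\rho^{-D}+O(1/\rho).
\]
Now $\dot W=L\rho^{D-1}g$ with $g=\sum_np_ng_n+O(1/\rho)$ and
$g_n\in\partial q_n(U)$. Hence $\ip gU\ge D-O(1/\rho)$ and $\|g\|\ge1/C$.
The formula for $\dot s$, equation \eqref{eq:key} and the equality in
\eqref{eq:angle} are unchanged. With $\lambda_n=Dp_n/\|g\|^2\le C$ we
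obtain \eqref{eq:slack}, and \eqref{eq:U} up to an error $O(e^{-s})$. In
place of \eqref{eq:descent} we obtain, for some constant $A$,
\[
\bigl(\tfrac12\|U\|^2+Ae^{-s}\bigr)'\le-\|U'\|^2 .
\]
If $\rho_0\ge2A$ this gives $\|U\|^2\le M^2+1<(M+1)^2$. So the estimates
hold for all time, and $s\to\infty$ as before.

In Lemma~\ref{lem:conv}, add $Ae^{-s}$ to $\Delta$. The bounds $\Delta>0$,
$-\Delta'\ge v^2$ and $\|\nabla\Phi\|\le Cv$ persist, so $U$ converges.
The errors vanish in the limit, which gives \eqref{eq:kkt} and
Lemma~\ref{lem:min}. In Lemma~\ref{lem:top}, take $R$ so large that
$\|\nabla r_n\|\le\frac c2\|\nabla q_n\|$ on $\overline{\mathcal C}$. The
fields $\nabla(q_n+r_n)$ then satisfy the inequality used there with a
smaller $c$.
\end{proof}

\section{Analysis: three stronger statements that fail}\label{app:false}

All labels in this appendix are $+1$, the loss is exponential, and
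$e_1,e_2$ is the standard basis of $\mathbb R^2$.

\subsection{Equivalence without smoothness}

Take $f=a_1\relu(w_1x)+a_2\relu(w_2x)$ and the single example $x=1$. In
the time $\vartheta$ given by $d\vartheta=L\,dt$, the flow is
$dW/d\vartheta\in\partial q_1(W)$. In the coordinates $(a_1,w_1,a_2,w_2)$
it has the solutions
\[
(be^\vartheta,be^\vartheta,-1,0)\quad(\vartheta\ge-1),\qquad
(be^\vartheta,be^\vartheta,-\cosh\vartheta,-\sinh\vartheta)
\quad(-1\le\vartheta\le0).
\]
They are disjoint for $\vartheta<0$ and merge at $\vartheta=0$. For large
$b$ both lie in any given cone around $W^*=(1,1,0,0)$. Orbits of a smooth
flow do not merge, so part 1 fails at this asymptotic equilibrium.

\subsection{Equivalence with the Hessian flow}

The argument of \cite{poggio} passes through the flow of
$J=L+\kappa\|W\|^2$ near a minimum, and compares it with the linear system
$\dot X=-(\nabla^2J)X$. If the Hessian is nonsingular, their equivalence
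is exactly the Hartman--Grobman theorem. In general it can fail for all
small $\kappa>0$, at smooth minima whose loss tends to zero with $\kappa$.

Take $f=a^T\relu(BAx)$ with $2\times2$ matrices $A,B$, and the four
examples $e_i\pm(e_1+e_2)$. Let $b_i$ be the rows of $B$ and $c_i$ the
columns of $A$. Let $r$ minimize $\psi(r)=2e^{-r^3}+3\kappa r^2$ on
$[0,\infty)$, so that $r\to\infty$ as $\kappa\to0$. Consider the circle
$\Gamma$ of weights with
\[
a_1=a_2=r,\qquad b_1=c_1=-b_2=-c_2,\qquad\|c_1\|=r .
\]
Near $\Gamma$ only unit $i$ is active on $e_i\pm(e_1+e_2)$, so
\[
J=\sum_{i=1}^2\Bigl[2e^{-a_i\ip{b_i}{c_i}}
\cosh\bigl(a_i\ip{b_i}{c_1+c_2}\bigr)
+\kappa\bigl(a_i^2+\|b_i\|^2+\|c_i\|^2\bigr)\Bigr].
\]
By the inequality of arithmetic and geometric means, each bracket is at
least $\psi(r)$. Near $\Gamma$, equality in both forces $b_i=c_i$,
$a_i=\|c_i\|=r$ and $\ip{c_i}{c_1+c_2}=0$, so it holds exactly on
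$\Gamma$. By the {\L}ojasiewicz inequality, all critical points near
$\Gamma$ have this same value of $J$. Thus the equilibria near a point of
$\Gamma$ form an arc.

Now start on $\Gamma$ and rotate $b_i=c_i$ through an angle $\varepsilon$,
for one value of $i$ only. This changes $J$ by $O(\varepsilon^4)$. The
Hessian is positive semidefinite, so the two choices of $i$ give two
independent vectors in its kernel. The linear system therefore has a plane
of equilibria. An equivalence preserves equilibria and a disc does not
embed in an arc, so the two flows are not equivalent.

\subsection{Local minimality for the exact constraints}

That this can fail at a kink was shown in \cite{vss}. For a short example,
take $f=\sum_{i=1}^2a_i\relu(\ip{w_i}x)$ and the examples $e_1,e_2$. The
ray $w_i=re_i$, $a_i=r$, with $\dot r=re^{-r^2}$, is a trajectory, and
$W^*$ is its point $r=1$. The first layer $w_1=(1-\varepsilon,\varepsilon)$,
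$w_2=(\varepsilon,1-\varepsilon)$, with $0<\varepsilon<1$, has the same
margins and a smaller norm.

It can also fail for smooth nonlinear activations. Take
$f=\sum_{i=1}^2a_i\ip{w_i}x^2$ and the examples $(1,\pm2)$. The weights
with $a_1=a_2$ and $w_1=w_2=(b,0)$ form an invariant subspace that meets
$\{L<1\}$, so some limit $W^*$ has this form, with $b>0$. The first layer
$w_{1,2}=(\sqrt{b^2-4\varepsilon^2},\pm\varepsilon)$ again has the same
margins and a smaller norm. In general, therefore, the minimum norm
property must refer to the linearization, as it does in
Theorem~\ref{thm:main}.

\begin{thebibliography}{99}\small

\bibitem{soudry} D.~Soudry, E.~Hoffer, M.~S.~Nacson, S.~Gunasekar and
N.~Srebro. The implicit bias of gradient descent on separable data.
{\it JMLR} 19, 2018.

\bibitem{poggio} T.~Poggio, Q.~Liao, B.~Miranda, A.~Banburski, X.~Boix and
J.~Hidary. Theory IIIb: Generalization in deep networks.
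arXiv:1806.11379, 2018.

\bibitem{lyuli} K.~Lyu and J.~Li. Gradient descent maximizes the margin of
homogeneous neural networks. {\it ICLR}, 2020. arXiv:1906.05890.

\bibitem{nacson} M.~S.~Nacson, S.~Gunasekar, J.~D.~Lee, N.~Srebro and
D.~Soudry. Lexicographic and depth-sensitive margins in homogeneous and
non-homogeneous deep models. {\it ICML}, 2019.

\bibitem{jitel} Z.~Ji and M.~Telgarsky. Directional convergence and
alignment in deep learning. {\it NeurIPS}, 2020. arXiv:2006.06657.

\bibitem{vss} G.~Vardi, O.~Shamir and N.~Srebro. On margin maximization in
linear and ReLU networks. {\it NeurIPS}, 2022. arXiv:2110.02732.

\bibitem{tsilivis} N.~Tsilivis, E.~Gronich, J.~Kempe and G.~Vardi. Flavors
of margin: implicit bias of steepest descent in homogeneous neural
networks. arXiv:2410.22069, 2024.

\bibitem{schechtman} S.~Schechtman and N.~Schreuder. The late-stage
training dynamics of (stochastic) subgradient descent on homogeneous
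neural networks. arXiv:2502.05668, 2025.

\bibitem{gronich} E.~Gronich and G.~Vardi. The implicit bias of Adam and
Muon on smooth homogeneous neural networks. arXiv:2602.16340, 2026.

\bibitem{cai} Y.~Cai, K.~Zhou, J.~Wu, S.~Mei, M.~Lindsey and
P.~L.~Bartlett. Implicit bias of gradient descent for non-homogeneous deep
networks. arXiv:2502.16075, 2025.

\bibitem{do} T.~Do, A.~Jentzen and B.~Kuckuck. On the gradient conjecture
at infinity: finite spherical length for gradient trajectories of
definable potentials. arXiv:2610.29211, 2026.

\bibitem{clarke} F.~H.~Clarke. {\it Optimization and Nonsmooth Analysis}.
Wiley, 1983.

\bibitem{loj} S.~{\L}ojasiewicz. Une propri\'et\'e topologique des
sous-ensembles analytiques r\'eels. In {\it Les \'Equations aux
D\'eriv\'ees Partielles}, pages 87--89. CNRS, 1963. See also
{\it Ensembles semi-analytiques}, IH\'ES, 1965.

\bibitem{lmnp} G.~Li, B.~S.~Mordukhovich, T.~T.~A.~Nghia and T.~S.~Pham.
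Error bounds for parametric polynomial systems with applications to
higher-order stability analysis and convergence rates.
arXiv:1509.03742, 2015.

\bibitem{huang} S.-Z.~Huang and P.~Tak\'a\v{c}. Convergence in
gradient-like systems which are asymptotically autonomous and analytic.
{\it Nonlinear Analysis} 46:675--698, 2001.

\end{thebibliography}
\end{document}
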